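# Learning tensor network states from randomized measurements at the quantum Cramér–Rao limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational tensor network tomography fits a tensor network to randomized single-qubit measurements by maximum likelihood. For $n$-qubit matrix product states (MPS) of bond dimension $\chi$, Teng et al. bounded the infidelity after $N$ samples by $O(\sqrt{n\chi^2/N})$, with an uncontrolled constant and only beyond an unspecified sample size. We show that random-$XZ$ measurements learn every full-rank real MPS with asymptotic infidelity at most $n\chi^2/4N$, up to explicit fluctuations. The limiting error meets the quantum Cramér–Rao bound. After a small random perturbation of arbitrary tensors, this regime begins at a sample size polynomial in $n$, $\chi$, the inverse perturbation strength and the inverse of the smallest Schmidt weight. Without the perturbation, of order $2^n$ samples can be necessary, and we find the exact worst-case stability constant. We also give bounds valid at every sample size. They are nearly linear in $n$ for the surface code and for well-conditioned injective networks with gapped parent Hamiltonians.

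## I. Introduction

Programmable quantum simulators prepare entangled states of many qubits, including states with topological order. Unstructured tomography of these states is out of reach, and the most reliable measurements act on one qubit at a time. A practical response is to measure each qubit in a random basis and fit a tensor network by *maximum likelihood estimation* (MLE).

Teng et al. [1] studied this protocol and proved two theorems. The first says that random $X$ and $Z$ measurements distinguish any two real pure states. The second says that MLE on the manifold of full-rank MPS satisfies

$$
1-|\langle\phi|\hat\psi\rangle|=O\Big(\sqrt{n\chi^2/(N\delta)}\Big)\tag{1}
$$

with probability $1-\delta$, once $N$ exceeds some $N_0$. The exponent of $N$ is easy to improve, since their proof uses $1-\cos t\le t$ where $1-\cos t\le t^2/2$ is available. The remaining gaps are harder. The constant hides the norm of a covariance matrix, $N_0$ is not bounded, and two conditions on the Hessian are assumed. The theorem also concerns complex MPS, which $XZ$ data do not identify.

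Later work has addressed the local problem of refining an already accurate estimate. Jameson et al. [2] evaluated Cramér–Rao bounds for MPS numerically. Mao et al. [3] proved that single-qubit measurements come within a factor $4n$ of the quantum Cramér–Rao bound for every pure state, and within a constant for Haar-random states. They list the passage from local estimation to global learning as open.

Here we prove global guarantees for the unregularized protocol of Ref. [1]. For real MPS the overhead relative to the quantum limit is one, and for typical targets this holds from a polynomial sample size onward. The main obstacle is that a distant state can reproduce the moduli of the target's amplitudes while changing their signs. We quantify when this can happen.

Section II fixes the setting and gives a sharp form of tomographic completeness. Section III states the learning guarantees, and Sec. IV lists open questions. The appendices contain a comparison with earlier work and all proofs.

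## II. Maximum likelihood tomography with tensor networks

*Measurements and data.* In the **real setting**, each qubit is measured in a uniformly random basis from $\{X,Z\}$, and all states have real amplitudes. In the **complex setting**, the basis is drawn from $\{X,Y,Z\}$ and states are arbitrary.

An outcome $x=(x_1,\dots,x_n)$ records the basis and result on every qubit. Let $e_{x_j}$ be the corresponding eigenvector, divided by $\sqrt2$ or $\sqrt3$ respectively. Put $e_x=\bigotimes_je_{x_j}$ and $\psi(x)=\langle e_x|\psi\rangle$, so that $\sum_x|\psi(x)|^2=\|\psi\|^2$. The data $x^{(1)},\dots,x^{(N)}$ are independent samples from $p(x)=|\phi(x)|^2$, where $\phi$ is the target. We use the infidelity and the Hellinger distance,

$$
\mathcal I(\psi)=1-|\langle\phi|\psi\rangle|^2,\qquad h^2=h(\psi,\phi)^2=\sum_x\big(|\psi(x)|-|\phi(x)|\big)^2 .
$$

The quantity $\mathcal I$ dominates the left side of Eq. (1). Tomographic completeness says that $h=0$ implies $\mathcal I=0$. Its sharp quantitative form is the following.

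**Theorem 1 (Stable completeness).** *In the real setting, $\mathcal I\le2^nh^2$ for all unit vectors $\psi,\phi$, and the constant $2^n$ is optimal. For each $\epsilon\le1/8$ there are two real MPS of bond dimension two such that any estimator reaching $\mathcal I\le\epsilon$ with probability $1-\delta$ on both requires*

$$
N\ge\frac{2^n}{16\epsilon}\log\frac1{4\delta}.
$$

The proof is in Appendix B.

*Estimator.* Fix a network of $n$ tensors with $d$ entries in total. An MPS has $d\le2n\chi^2$, and a square-lattice *projected entangled pair state* (PEPS) has $d\le2n\chi^4$. The ansatz $\mathcal M$ is a closed set of unit vectors, each a contraction of the network or a limit of contractions. We assume $\phi\in\mathcal M$. The estimator $\hat\psi$ is any global maximizer over $\mathcal M$ of

$$
\ell(\psi)=\sum_{i=1}^N\log\frac{|\psi(x^{(i)})|^2}{|\phi(x^{(i)})|^2}.
$$

The denominators do not affect the maximizer.

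*MPS ansatz.* Fix bond dimensions $\chi_j\le\chi$ with $\chi_0=\chi_n=1$, where neighboring values differ by at most a factor of two. The real MPS ansatz consists of all real unit vectors with Schmidt rank at most $\chi_j$ across cut $j$. A target has *full rank* if it attains all these ranks. We write $\lambda$ for its smallest nonzero squared Schmidt coefficient over all cuts. The full-rank states form a manifold of dimension

$$
r=\sum_{j=1}^n(2\chi_{j-1}-\chi_j)\chi_j\le n\chi^2 .
$$

## III. Results

### A. Learning real matrix product states

Theorem 1 rules out a polynomial threshold valid for all targets. We show that the bad targets are rare near every choice of tensors. Start from arbitrary real tensors with entries in $[-1,1]$, add independent $\mathcal N(0,\sigma^2)$ noise to each entry, with $0<\sigma\le1$, and normalize the resulting state. We call this a *$\sigma$-perturbed MPS*. The starting tensors may be noninjective. Starting from zero gives a Gaussian random MPS.

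**Theorem 2 (Optimal probabilistic bound).** *Consider the real setting with the real MPS ansatz. Let $g$ be a standard Gaussian vector in $\mathbb R^r$.*

*(a) For every full-rank target there are $s_1,\dots,s_r\in[0,1]$ such that, in distribution as $N\to\infty$,*

$$
4N\,\mathcal I(\hat\psi)\longrightarrow\sum_{a=1}^r\frac{4s_a}{(1+s_a)^2}\,g_a^2\ \le\ \|g\|^2 .
$$

*If every outcome has positive probability, then all $s_a=1$.*

*(b) There are absolute constants $C,c>0$ such that, for any $\eta\in(0,1)$, a $\sigma$-perturbed MPS has the following properties with probability at least $1-\eta$. It has full rank, with $1/\lambda\le(2n\chi/\sigma\eta)^{C\log2\chi}$, and for every $N$,*

$$
\sup_u\Big|\mathbb P\big[4N\,\mathcal I(\hat\psi)\le u\big]-\mathbb P\big[\|g\|^2\le u\big]\Big|\le\Big(\frac{2n\chi}{\sigma\eta\lambda}\Big)^{C}N^{-c}.
$$

Gaussian concentration now replaces Eq. (1) by

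$$
\mathbb P\left[\mathcal I(\hat\psi)\le\frac{\big(\sqrt r+\sqrt{2\log(2/\delta)}\big)^2}{4N}\right]\ge1-\delta\qquad(N\ge N_0).\tag{2}
$$

This bound has no hidden constant and no Hessian assumption. The threshold $N_0$ is finite for every full-rank target. In case (b) one may take $N_0=(2n\chi/\sigma\eta\lambda\delta)^{O(1)}$, which for fixed $\chi$ is polynomial in $n/\sigma\eta\delta$.

The constant $1/4$ is optimal. On the real manifold, the quantum Fisher information is four times the Euclidean metric. Any measurement of $N$ copies, even a collective one, therefore has Fisher information at most $4N$ times that metric [4]. The van Trees inequality [5] then gives $\liminf_N N\sup_\phi\mathbb E\,\mathcal I\ge r/4$ on every nonempty open set of full-rank targets. This is exactly the mean of $\|g\|^2/4$.

### B. Learning ground states and the surface code

The next result holds at every sample size and for any network geometry. Define

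$$
\varepsilon_N=\frac2N\Big[d\log\Big(e+\frac{enN}d\Big)+\log\frac1\delta\Big].
$$

Set $\gamma=2$ in the real setting and $\gamma=9$ in the complex setting.

**Theorem 3 (Finite-sample bounds).** *For every $N$, with probability at least $1-\delta$, one has $\mathcal I(\hat\psi)\le K\varepsilon_N$ in each of the following cases.*

*(a) **Arbitrary targets.** $K=2^n$ in the real setting and $K=2\cdot9^n$ in the complex setting. In the real setting, $K=1$ once $2^{n+1}\varepsilon_N\le p_{\min}$, where $p_{\min}$ is the smallest nonzero outcome probability.*

*(b) **Injective networks, complex setting.** Let $S_1,\dots,S_M$ be sets of at most $k$ qubits, divided into $\kappa$ families of pairwise disjoint sets. Let $\rho_j(\psi)$ be the reduced state on $S_j$, and let $P_j$ project onto the kernel of $\rho_j(\phi)$. Suppose that*

- *the nonzero eigenvalues of each $\rho_j(\phi)$ are at least $\mu$;*
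- *$\sum_jP_j\ge\Delta(1-|\phi\rangle\langle\phi|)$ for some $0<\Delta\le1$;*
- *$\operatorname{rank}\rho_j(\psi)\le\operatorname{rank}\rho_j(\phi)$ for all $j$ and all $\psi\in\mathcal M$.*

*Then $K=5\kappa\,9^k/(\mu^2\Delta)$.*

*(c) **Surface code, real setting.** If $\phi$ is any real code state of the $L\times L$ rotated surface code with $L$ odd, then $K=116$.*

*(d) **Isolated eigenstates, either setting.** Let $H$ be a sum of $M$ Hermitian terms, each of norm at most one and acting on at most $k$ qubits. If $\phi$ is a nondegenerate eigenstate whose energy is at distance at least $\Delta$ from the rest of the spectrum, then $K=32(2\gamma)^{2k}M^3/\Delta^2$.*

The rank condition in (b) is automatic when $\operatorname{rank}\rho_j(\phi)$ equals the product of the ansatz bond dimensions leaving $S_j$. This is the situation for an injective target of known bond dimension. For a fixed translation-invariant injective MPS, the gap is also uniform in $n$ [6].

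When the local parameters in (b) are constant, $O((n/\epsilon)\log(n/\epsilon))$ samples reach infidelity $\epsilon$ at fixed confidence. The same holds in (c) with a PEPS ansatz of constant bond dimension. There the estimator also recovers the logical state, which local marginals cannot reveal. The scaling $n/\epsilon$ is already required for product states. Case (d) allows frustration and arbitrary signs, and applies to the Rydberg Hamiltonian of Ref. [1] in terms of its finite-size gap.

Theorem 3 is proved in Appendix C, and Theorem 2 in Appendix D.

## IV. Discussion and outlook

For typical real MPS, entangling or adaptive measurements cannot improve the leading term of the sample complexity. Two bases per qubit and ordinary MLE already attain it, after a polynomial number of samples. Cat-like states show that a local Fisher-information calculation could not have established this. They obey Eq. (2) eventually, but only after exponentially many samples.

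Our exponents in Theorem 2(b) are large and have not been optimized. It is natural to ask whether the threshold for random MPS is close to $n\chi^2$. We also do not know whether the rank condition in Theorem 3(b) can be dropped, or whether the factor $M^3$ in Theorem 3(d) can be removed for gapped lattice systems.

## Appendix A: Relation to previous works

Throughout this comparison, $\epsilon$ denotes infidelity.

1. *Reconstruction from marginals* [7, 8] determines a gapped ground state from local data. The usual energy argument needs each marginal to accuracy of order $\Delta\epsilon/n$, and hence about $n^2/\epsilon^2$ samples. Under its hypotheses, Theorem 3(b) gives $\tilde O(n/\epsilon)$ for MLE.

2. *Other tensor network learners* use additional resources or a different error measure. The disentangling algorithm of Ref. [9] is computationally efficient and learns every MPS from $\tilde O(n^3\chi^2/\epsilon^2)$ copies, using entangling gates. Ref. [10] gives Frobenius-norm guarantees for matrix product operators, with constants depending on the measurement design.

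3. *Cramér–Rao analyses* [2, 3] are the closest work to Theorem 2. Ref. [2] observes the scaling $n\chi^2$ numerically for random MPS, and exhibits an exponential cost for the complex phase of a GHZ state. Ref. [3] treats arbitrary parameter directions but assumes a close initial estimate. It is known that real pure-state models admit measurements with optimal Fisher information [11]. Our contribution is global recovery with that constant at a polynomial sample size, together with a limit law that allows outcomes of probability zero.

4. *Certification with single-qubit measurements* [12, 13] compares conditional states after most qubits have been measured, as our Lemma 1 does. Ref. [12] relates this comparison to mixing times and gives polynomial guarantees for gapped stoquastic ground states. Theorem 3(d) needs no sign condition, although it treats pure alternatives only.

5. *Single-qubit tomography of other classes* includes arbitrary pure states, with $\tilde O(2^n/\epsilon)$ copies [14], and sparse states [15].

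Several tools are borrowed. Hellinger bounds for MLE such as Lemma 2 are of a classical type [16], and we claim no novelty for that step. Sum and difference vectors, and the link between stability and connectivity, come from phase retrieval [17]. Lemma 4 adapts canonical paths [18], and our perturbation model follows smoothed analysis [19].

### A.1 Scope and limitations

Like Eq. (1), our bounds concern a global maximizer, noiseless measurements, and a pure target contained in the ansatz. They say nothing about the running time of the optimization. The optimal constant is proved only in the real setting.

## Appendix B: Stable completeness of randomized measurements

### B.1 Local alignment

For a set $S$ of qubits and an outcome $y$ on its complement, let $\psi_y=\langle e_y|\psi\rangle$. This is an unnormalized vector on $S$. The definition of $h$ applies to unnormalized vectors, and $h(\psi,\phi)^2=\sum_yh(\psi_y,\phi_y)^2$.

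**Lemma 1 (Local alignment).** *In either setting, for vectors of any norm,*

$$
\sum_y\min_{|c|=1}\|\psi_y-c\phi_y\|^2\le2\gamma^{|S|}h(\psi,\phi)^2 .
$$

*In the real setting one may take $c=\pm1$.*

*Proof.* By the decomposition of $h^2$, it suffices to treat the case where $S$ contains all $n$ qubits.

In the real setting put $u=\psi+\phi$ and $v=\psi-\phi$. Then $h^2=\sum_x\min\{u(x)^2,v(x)^2\}$. Let $\beta(s,t)=st/(s+t)$, with $\beta(0,0)=0$, so that $\frac12\min\{s,t\}\le\beta(s,t)\le\min\{s,t\}$. We claim that measuring one qubit gives

$$
\sum_{x_1}\beta(\|u_{x_1}\|^2,\|v_{x_1}\|^2)\ge\tfrac12\beta(\|u\|^2,\|v\|^2).\tag{B1}
$$

We may assume that $s=\|u\|^2$ and $t=\|v\|^2$ are positive, with $s+t=1$. Let $a,b\in\mathbb R^2$ be the $X,Z$ components of the Bloch vectors of this qubit in the two normalized states, and put $m=sa+tb$. Direct expansion shows that basis $i$ contributes

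$$
\frac{st}4\sum_\pm\frac{(1\pm a_i)(1\pm b_i)}{1\pm m_i}=\frac{st}2\Big[1-\frac{st(a_i-b_i)^2}{1-m_i^2}\Big],
$$

where $0/0$ is read as zero. Since $|a|,|b|\le1$,

$$
1-m_i^2\ge s|a|^2+t|b|^2-|m|^2=st|a-b|^2 .
$$

The two subtracted fractions therefore sum to at most one, proving (B1). Applying it to each qubit in turn gives

$$
h^2\ge2^{-n}\beta(\|u\|^2,\|v\|^2),\tag{B2}
$$

which implies the real case.

In the complex setting use the classical shadow $\hat\rho(x)=\bigotimes_j(9e_{x_j}e_{x_j}^\dagger-1)$ [20]. It has trace norm $3^n$ and satisfies $\sum_x|\psi(x)|^2\hat\rho(x)=\psi\psi^\dagger$. Put $q=\|\psi\|^2+\|\phi\|^2$. Cauchy–Schwarz gives $\|\psi\psi^\dagger-\phi\phi^\dagger\|_1\le3^nh\sqrt{2q}$. On the other hand,

$$
\|\psi\psi^\dagger-\phi\phi^\dagger\|_1^2=q^2-4|\langle\phi|\psi\rangle|^2\ge q\min_{|c|=1}\|\psi-c\phi\|^2 .
$$

Combining the two inequalities completes the proof. ∎

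### B.2 Proof of Theorem 1

For real unit vectors, $\beta(\|u\|^2,\|v\|^2)=\mathcal I$. Thus (B2) is the stated inequality.

For sharpness take $\psi_\pm=\sqrt{1-\alpha}\,|0^n\rangle\pm\sqrt\alpha\,|1^n\rangle$ with $\alpha\le1/4$. Their infidelity is $4\alpha(1-\alpha)$. Their outcome distributions agree unless every qubit is measured in $X$, and that setting gives $h^2=4\alpha2^{-n}$. The ratio $\mathcal I/h^2$ tends to $2^n$ as $\alpha\to0$.

Now set $\alpha=2\epsilon$. The trace distance $\sqrt{\mathcal I}$ between the two states exceeds $2\sqrt\epsilon$, so a successful estimator distinguishes them with both error probabilities at most $\delta$. For any test between distributions $P$ and $Q$, the errors sum to at least $\sum\min\{P,Q\}\ge\frac12(\sum\sqrt{PQ})^2$. Hence

$$
2\delta\ge\tfrac12(1-4\epsilon2^{-n})^{2N}\ge\tfrac12e^{-16N\epsilon2^{-n}},
$$

which rearranges to the claim. ∎

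## Appendix C: MLE error at every sample size

### C.1 Convergence of the outcome distribution

**Lemma 2 (Hellinger error).** *With probability at least $1-\delta$, every $\psi\in\mathcal M$ with $\ell(\psi)\ge0$ satisfies $h^2\le\varepsilon_N$.*

*Proof.* The entries of $\psi^{\otimes N}$ are polynomials of degree $nN$ in $d$ variables. These vectors and their limits therefore span a space of dimension at most $D=\binom{nN+d}d\le(e+enN/d)^d$.

We use Auerbach's maximal-volume argument. From the compact set of vectors $\psi^{\otimes N}$ with $\psi\in\mathcal M$ and $h^2\ge\varepsilon_N$, choose a basis $\{\psi_a^{\otimes N}\}$ of their span with maximal volume. By Cramer's rule, every vector in the set has coefficients of modulus at most one in this basis. If one such $\psi$ has $\ell(\psi)\ge0$, then

$$
1\le\sum_a\prod_{i=1}^N\frac{|\psi_a(x^{(i)})|}{|\phi(x^{(i)})|}.
$$

The right side has expectation $\sum_a(1-h(\psi_a,\phi)^2/2)^N\le De^{-N\varepsilon_N/2}\le\delta$. Markov's inequality finishes the proof. ∎

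### C.2 Proof of Theorem 3

Since $\ell(\hat\psi)\ge0$, it suffices to prove $\mathcal I\le Kh^2$ for $\psi\in\mathcal M$ with $h^2\le\varepsilon_N$.

**(a)** The first two constants come from Theorem 1 and Lemma 1. In the real setting, choose the sign of $\psi$ so that $\langle\phi|\psi\rangle\ge0$. If $2^{n+1}h^2\le p_{\min}$, then $\|\psi-\phi\|^2\le2\mathcal I\le p_{\min}$. Hence $\psi(x)\phi(x)\ge0$ for all $x$, and

$$
\mathcal I\le\|\psi-\phi\|^2=h^2.\tag{C1}
$$

**(b)** The rank condition provides projectors $Q_j$ on $S_j$ with $Q_j\psi=0$ and $\operatorname{rank}Q_j=\operatorname{rank}P_j$. Put $\theta_j=\|P_j-Q_j\|\le1$. For projectors of equal rank, $\theta_j=\|Q_j(1-P_j)\|$. Consequently,

$$
\|P_j\psi\|\le\theta_j,\qquad\|Q_j\phi\|^2\ge\mu\operatorname{Tr}[Q_j(1-P_j)]\ge\mu\theta_j^2 .
$$

The gap gives $\sum_j\theta_j^2\ge\Delta\mathcal I$. One family thus contributes at least $\Delta\mathcal I/\kappa$, a number at most one. Adding its members one at a time, we obtain an index set $J$ of disjoint regions with

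$$
\Delta\mathcal I/\kappa\le\Theta:=\sum_{j\in J}\theta_j^2\le2 .
$$

Define $G_j(x)=\operatorname{Tr}[(P_j-Q_j)\hat\rho(x_{S_j})]$ and $G=\sum_{j\in J}G_j$. Then $|G_j|\le3^k\theta_j$, and

$$
\mathbb E_\psi G-\mathbb E_\phi G=\sum_{j\in J}\big(\|P_j\psi\|^2+\|Q_j\phi\|^2\big)\ge\mu\Theta .
$$

For distinct $j,l\in J$, disjointness and $Q_j\psi=Q_l\psi=0$ give

$$
\mathbb E_\psi G_jG_l=\|P_jP_l\psi\|^2=\|(P_j-Q_j)(P_l-Q_l)\psi\|^2\le\theta_j^2\theta_l^2 .
$$

The same bound holds under $\phi$, with $P$ and $Q$ exchanged. Both second moments of $G$ are therefore at most $(9^k+2)\Theta$. By Cauchy–Schwarz,

$$
\mu^2\Theta^2\le h^2\sum_xG(x)^2\big(|\psi(x)|+|\phi(x)|\big)^2\le4(9^k+2)\Theta h^2 .
$$

Thus $\Theta\le5\cdot9^kh^2/\mu^2$, as required.

**(c)** Let $\Pi$ be the code projector. Each stabilizer generator is measured with probability at least $1/16$. Decomposing $\psi$ into syndrome sectors, a violation is observed with probability at least $\|(1-\Pi)\psi\|^2/16$. Such outcomes have $\phi(x)=0$, so $\|(1-\Pi)\psi\|\le4h$. The triangle inequality then gives $h(\Pi\psi,\phi)\le5h$.

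Every setting measures exactly one of the logical operators $\bar X,\bar Z$. This is a form of the cleaning lemma [21]. To see it, let $J$ be the qubits measured in $X$. Let $C_Z\subset\mathbb F_2^n$ be the supports of the $Z$ stabilizers, and let $z$ be the support of $\bar Z$. If no representative of $\bar X$ lies in $J$, then $z|_J$ is orthogonal to $(C_Z|_J)^\perp$. Hence $z|_J\in C_Z|_J$, and a representative of $\bar Z$ avoids $J$. The two cases exclude each other because $\bar X$ and $\bar Z$ anticommute.

A quarter turn of the lattice exchanges the $X$ and $Z$ stabilizers, so each case has probability $1/2$. On the code space, the data can therefore be coarse-grained to a random-$XZ$ measurement of the logical qubit. Coarse-graining cannot increase $h$. Lemma 1 for one qubit yields $\min_\pm\|\Pi\psi\pm\phi\|^2\le4(5h)^2$. Hence $\mathcal I\le\min_\pm\|\psi\pm\phi\|^2\le16h^2+100h^2$.

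**(d)** Let $E_0$ be the energy of $\phi$. Write $H-E_0=\sum_jH_j$, where $\|H_j\|\le2$ and $H_j$ acts on $S_j$. For an outcome $x$, define the Hilbert seminorm

$$
\|w\|_{x,S}=\|e_{x_S}\|\,\|w_{x_{S^c}}\|=\max\big\{|\langle e_x|Ow\rangle|:\ O\text{ acts on }S,\ \|O\|\le1\big\}.
$$

It increases with $S$. Put $\omega_{jl}(x)=\min_c\|\psi-c\phi\|_{x,S_j\cup S_l}$, where $c$ is any scalar. Since $\sum_{x_S}\|e_{x_S}\|^2=2^{|S|}$, Lemma 1 gives

$$
\sum_x\omega_{jl}(x)^2\le2(2\gamma)^{2k}h^2.\tag{C2}
$$

Fix $x$ and choose $l$ to maximize $\|\phi\|_{x,S_l}$. Let $c$ minimize $\|\psi-c\phi\|_{x,S_l}$, and let $c_j$ attain $\omega_{jl}$. Pythagoras' theorem gives $|c-c_j|\,\|\phi\|_{x,S_l}\le\omega_{jl}$. By the choice of $l$,

$$
\|\psi-c\phi\|_{x,S_j}\le\omega_{jl}+|c-c_j|\,\|\phi\|_{x,S_j}\le2\omega_{jl}.
$$

The same $c$ works for every $j$. Since $(H-E_0)\phi=0$,

$$
|\langle e_x|(H-E_0)\psi\rangle|^2=\Big|\sum_j\langle e_x|H_j(\psi-c\phi)\rangle\Big|^2\le16M\sum_{j,l'}\omega_{jl'}(x)^2 .
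$$

Sum over $x$, apply (C2), and use $\Delta^2\mathcal I\le\|(H-E_0)\psi\|^2$. ∎

## Appendix D: Optimal MLE error on the MPS manifold

We now work in the real setting with a full-rank target. Signs are chosen so that $\langle\phi,\psi\rangle\ge0$, and we write $v=\psi-\phi$. We first construct coordinates near $\phi$. We then reduce Theorem 2 to a moment condition and a stability condition, and finally verify both for perturbed MPS.

### D.1 Coordinates

We use the standard description of the MPS tangent space [22]. Let $\mathcal L_j$ and $\mathcal R_j$ be the Schmidt spaces of $\phi$ to the left and right of cut $j$, with $\mathcal L_0=\mathcal R_n=\mathbb R$ and $\mathcal L_n=\mathbb R\phi$. Set

$$
W_j=\mathcal L_{j-1}\otimes\mathbb R^2\otimes\mathcal R_j,\qquad T_j=W_j\ominus(\mathcal L_j\otimes\mathcal R_j).
$$

The inclusions $\mathcal L_j\subset\mathcal L_{j-1}\otimes\mathbb R^2$ and $\mathcal R_j\subset\mathbb R^2\otimes\mathcal R_{j+1}$ show that the $T_j$ are mutually orthogonal. They also give $W:=\sum_jW_j=\mathbb R\phi\oplus T$, where $T=\bigoplus_jT_j$ has dimension $r$. In particular, the projectors satisfy $P_W\le\sum_jP_{W_j}$.

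Choose isometries $L_j$ with range $\mathcal L_j$, taking $L_0=1$ and $L_n=\phi$. The tensors $A_j=(L_{j-1}\otimes1)^{\mathsf T}L_j$ are isometries, and their contraction is $\Psi(A)=\phi$. Expand in the entries of a perturbation $E$:

$$
\Psi(A+E)=\sum_\alpha E^\alpha\phi_\alpha.\tag{D1}
$$

There are at most $d^k$ monomials of degree $|\alpha|=k$. Each $\phi_\alpha$ is a composition of isometries and matrix units, so $\|\phi_\alpha\|\le1$. The part linear in $E_j$ maps onto $W_j$, with smallest singular value at least $\sqrt\lambda$.

**Lemma 3 (Local coordinates).** *If $\psi\in\mathcal M$ and $\|v\|\le\sqrt\lambda/(6d)$, then $v=w+R$ with $w\in W$ such that, for every seminorm $q$,*

$$
q(R)\le\frac{36d^2}\lambda\|v\|^2\sum_{|\alpha|\ge2}(2d)^{-|\alpha|}q(\phi_\alpha).
$$

*The weights in this sum total at most $1/2$.*

*Proof.* Since $\|v\|<\sqrt\lambda$, the state $\psi$ has the same Schmidt ranks as $\phi$. Let $L_j'$ be its left isometries, with $L_0'=1$ and $L_n'=\psi$. The projector $1-L_j'L_j'^{\mathsf T}$ annihilates $\psi$, so

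$$
\|(1-L_j'L_j'^{\mathsf T})L_j\|_F\le\|v\|/\sqrt\lambda .
$$

Choose bases making $L_j'^{\mathsf T}L_j$ positive semidefinite, with eigenvalues $\cos\vartheta_a$. Then

$$
\|L_j'-L_j\|_F^2=2\sum_a(1-\cos\vartheta_a)\le2\sum_a\sin^2\vartheta_a\le2\|v\|^2/\lambda .
$$

The resulting tensors of $\psi$ differ from $A$ entrywise by at most $3\|v\|/\sqrt\lambda\le1/(2d)$. Let $w$ be the linear part of (D1), and let $R$ be the sum of the higher terms. ∎

### D.2 Gaussian approximation

For $p(x)>0$ define $\xi(x)=P_We_x/\phi(x)$. Then $\langle\xi(x),w\rangle=w(x)/\phi(x)$ for $w\in W$. Expectations below are under $p$. We have $\mathbb E\xi=\phi$, and $\Sigma=\mathbb E\,\xi\xi^{\mathsf T}$ satisfies

$$
0\le\Sigma\le P_W,\qquad\Sigma\phi=\phi .
$$

If $p$ is everywhere positive, then $\Sigma=P_W$.

**Proposition 1 (Finite-sample normality).** *Let $\Gamma\ge2n\chi/\lambda$. Suppose that*

$$
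\mathbb E\|\xi\|^{5/2}\le\Gamma,\qquad\text{and}\qquad\|v\|\le2h\ \text{ whenever }\psi\in\mathcal M,\ h\le1/\Gamma.\tag{D2}
$$

*Let $V=\|2(1+\Sigma)^{-1}\Sigma^{1/2}g\|$, with $g$ standard Gaussian on $T$. There are absolute constants $C,c>0$ such that, with $\tau=\Gamma^CN^{-c}$, for all $u$,*

$$
\mathbb P[V\le u-\tau]-\tau\le\mathbb P\Big[2\sqrt{N\mathcal I(\hat\psi)}\le u\Big]\le\mathbb P[V\le u+\tau]+\tau .
$$

*Proof.* Write $O^*(\cdot)$ for bounds up to a factor $(\Gamma\log N)^{O(1)}$. We may assume that $N$ exceeds a large fixed power of $\Gamma$, since otherwise $\tau\ge1$.

*Step 1: a good event.* Put $\xi_i=\xi(x^{(i)})$ and $\Xi=N^{-1/2}\sum_i(\xi_i-\phi)$. This vector lies in $T$ and has covariance $\Sigma|_T$. Define the random seminorm

$$
q(z)=\Big|\sum_i\frac{z(x^{(i)})}{\phi(x^{(i)})}-N\langle\phi,z\rangle\Big|+\Big(\sum_i\frac{z(x^{(i)})^2}{\phi(x^{(i)})^2}\Big)^{1/2}.
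$$

It satisfies $\mathbb E\,q(z)\le2\sqrt N\|z\|$. Except with probability $O^*(N^{-0.02})$, all of the following hold.

1. $\|\hat\psi-\phi\|\le N^{-0.49}$. This follows from Lemma 2 with $\delta=1/N$, together with (D2).
2. $\max_i\|\xi_i\|\le N^{0.45}$ and $\|\Xi\|\le\frac12N^{0.01}$, by Markov's inequality.
3. $\sum_{|\alpha|\ge2}(2d)^{-|\alpha|}q(\phi_\alpha)\le N^{0.75}$, again by Markov's inequality.
4. $\|N^{-1}\sum_i\xi_i\xi_i^{\mathsf T}-\Sigma\|\le N^{-0.1}$.

For the last item we use $\mathbb E|\sum_iY_i|^{5/4}\le2\sum_i\mathbb E|Y_i|^{5/4}$, valid for independent centered variables [23]. Applied entrywise on $W$, it bounds the expected norm by $O^*(N^{-0.2})$.

*Step 2: expansion of the likelihood.* Take any $\psi\in\mathcal M$ with $\|v\|\le N^{-0.49}$. Lemma 3 gives $v=w+R$ with $\|R\|=O^*(N^{-0.98})$ and $q(R)=O^*(N^{-0.23})$. Put $f_i=v(x^{(i)})/\phi(x^{(i)})$. Using $\langle\phi,v\rangle=-\|v\|^2/2$, we obtain

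$$
\begin{aligned}
\max_i|f_i|&=O^*(N^{-0.04}),\\
\sum_if_i&=\sqrt N\langle\Xi,v\rangle-\tfrac N2\|v\|^2+O^*(N^{-0.23}),\\
\sum_if_i^2&=N\langle v,\Sigma v\rangle+O^*(N^{-0.08}).
\end{aligned}
$$

In particular, $\sum_i|f_i|^3=O^*(N^{-0.02})$. Since $\ell=2\sum_i\log(1+f_i)$, uniformly in this neighborhood,

$$
\ell(\psi)=2\sqrt N\langle\Xi,v\rangle-N\langle v,(1+\Sigma)v\rangle+O^*(N^{-0.02}).\tag{D3}
$$

*Step 3: location of the maximizer.* The quadratic form in (D3) is maximized at $t=N^{-1/2}(1+\Sigma)^{-1}\Xi\in T$. Lift each component of $t$ in $T_j$ to a tensor $E_j$ of norm at most $\|t\|/\sqrt\lambda$. By (D1) and $t\perp\phi$, normalizing $\Psi(A+E)$ gives a state $\psi^*\in\mathcal M$ with $\psi^*-\phi=t+O^*(N^{-0.98})$.

Equation (D3) applies to both $\psi^*$ and $\hat\psi$. Completing the square in $\ell(\hat\psi)\ge\ell(\psi^*)$ yields $N\|\hat\psi-\phi-t\|^2=O^*(N^{-0.02})$. As $\mathcal I=\|v\|^2-\|v\|^4/4$,

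$$
2\sqrt{N\mathcal I(\hat\psi)}=\|2(1+\Sigma)^{-1}\Xi\|+O^*(N^{-0.01}).\tag{D4}
$$

*Step 4: replacement by a Gaussian.* Take the indicator of $\{z\in T:\|2(1+\Sigma)^{-1}z\|\le u\}$ and convolve it with a smooth product bump supported within distance $N^{-0.01}$ of the origin. The resulting function has second and third derivatives of size $O^*(N^{0.03})$. Its second-order Taylor remainder at an increment $z$ is therefore at most

$$
O^*(N^{0.03})\min\{\|z\|^2,\|z\|^3\}\le O^*(N^{0.03})\|z\|^{5/2}.
$$

Following Lindeberg, replace the summands of $\Xi$ one at a time by Gaussians with the same covariance. By (D2), the expectation of the smoothed indicator changes by $O^*(N^{0.03}\cdot N\cdot N^{-5/4})=O^*(N^{-0.22})$, uniformly in $u$. Together with (D4), this proves the claim for any fixed $c<0.01$. ∎

### D.3 Regular targets

Call $\phi$ *$B$-regular* if $p$ is everywhere positive and, for every site $j$, there is a distribution $\nu_j$ with two properties. First, under $\nu_j$ the three parts $x_{<j},x_j,x_{>j}$ are independent and $x_j$ is uniform. Second,

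$$
p\le B\nu_j,\qquad\mathbb E_p(\nu_j/p)^{5/4}\le B.\tag{D5}
$$

**Lemma 4 (Regularity implies stability).** *A $B$-regular full-rank target satisfies (D2) with $\Gamma=(2n\chi B/\lambda)^{O(1)}$.*

*Proof. Moments.* The projector onto a Schmidt space is at most $1/\lambda$ times the corresponding reduced state. Hence

$$
\|P_{W_j}e_x\|^2\le\frac{p(x_{<j})\,p(x_{>j})}{2\lambda^2}\le\frac{2B^2}{\lambda^2}\nu_j(x).
$$

It follows that $\|\xi\|^2\le2B^2\lambda^{-2}\sum_j\nu_j/p$. Minkowski's inequality gives

$$
\big(\mathbb E\|\xi\|^{5/2}\big)^{4/5}\le2nB^3/\lambda^2.\tag{D6}
$$

*Distant states.* Let $\psi$ be any real unit vector. Put $s(x)=1$ if $\psi(x)\phi(x)\ge0$, and $s(x)=-1$ otherwise. For a site $j$, let $y$ denote $x$ with coordinate $j$ removed, and define

$$
F_j=\Big\{x:\ p(x)\le\min_\pm\|\psi_y\pm\phi_y\|^2\Big\}.
$$

Each $y$ has four extensions, so Lemma 1 gives $p(F_j)\le16h^2$. Hölder's inequality and (D5) then give $\nu_j(F_j)\le2Bh^{2/5}$.

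If two outcomes differ only at site $j$ and have opposite signs $s$, at least one belongs to $F_j$. Indeed, $\|\psi_y+\phi_y\|^2$ is at least the probability of the positive one, and $\|\psi_y-\phi_y\|^2$ is at least that of the negative one.

Draw $x,x'$ independently from $p$, and join them by the path $z^j=(x'_{\le j},x_{>j})$, $0\le j\le n$. The laws of $z^{j-1}$ and $z^j$ are products of two marginals of $p$, so both are bounded by $B^2\nu_j$. A sign change between the endpoints requires one along the path. Therefore

$$
\mathbb P[s(x)\ne s(x')]\le4nB^3h^{2/5}.
$$

This also bounds the probability of the less likely sign. Since $\sum_x(\psi(x)-s(x)\phi(x))^2=h^2$, we conclude that

$$
\|v\|\le h+4\sqrt{nB^3}\,h^{1/5}.\tag{D7}
$$

*Nearby states.* Let $\psi\in\mathcal M$ be close enough to $\phi$ for Lemma 3 to apply, and put $F=\{x:|v(x)|>|\phi(x)|\}$. Then $p(F)\le\|v\|^2$. By Hölder's inequality and (D6),

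$$
\sum_{x\in F}w(x)^2\le\|w\|^2\,\mathbb E\big[\|\xi\|^2\mathbf 1_F\big]\le\frac{2nB^3}{\lambda^2}\|w\|^2\|v\|^{2/5}.
$$

Also $\|R\|\le18d^2\|v\|^2/\lambda$. Thus $\sum_{x\in F}v(x)^2\le\|v\|^2/4$ once $\|v\|$ is below a fixed negative power of $2n\chi B/\lambda$. Outside $F$ we have $\big||\psi(x)|-|\phi(x)|\big|=|v(x)|$, so $h\ge\|v\|/2$. By (D7), the required smallness of $\|v\|$ follows from $h\le1/\Gamma$ for a suitable polynomial $\Gamma$. ∎

**Lemma 5 (Perturbed MPS are regular).** *With probability at least $1-2\eta$, a $\sigma$-perturbed MPS is $B$-regular with $B=2^{11}n^5\chi^2/(\eta^5\sigma^2)$, and has full rank with $1/\lambda\le(2n\chi/\sigma\eta)^{O(\log2\chi)}$.*

*Proof.* Write $\tilde A_j$ for the perturbed tensors. Each amplitude is a nonzero polynomial in their entries, so $p$ is almost surely positive everywhere.

Fix $j$ and condition on the other tensors. The unnormalized amplitude is $\langle\tilde A_j,\zeta(x)\rangle$, where $\zeta(x)$ is the tensor product of a vector depending on $x_{<j}$, the vector $e_{x_j}$, and a vector depending on $x_{>j}$. Thus $\nu_j(x)\propto\|\zeta(x)\|^2$ has the required product form. Put $a(x)=\langle\tilde A_j,\zeta(x)\rangle/\|\zeta(x)\|$. Then

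$$
\frac{p(x)}{\nu_j(x)}=\frac{a(x)^2}{\mathbb E_{\nu_j}a^2}.
$$

For each $x$, the variable $a(x)$ is Gaussian with variance $\sigma^2$. Whatever its mean, $\mathbb E|a(x)|^{-1/2}\le2/\sqrt\sigma$. Also $\mathbb E\|\tilde A_j\|_F^2\le4\chi^2$. By Markov's inequality, with probability at least $1-\eta$, every $j$ satisfies

$$
\max_xa(x)^2\le\|\tilde A_j\|_F^2\le b_1:=\frac{8n\chi^2}\eta,\qquad\mathbb E_{\nu_j}|a|^{-1/2}\le b_2:=\frac{4n}{\eta\sqrt\sigma}.
$$

Jensen's inequality gives $\mathbb E_{\nu_j}a^2\ge b_2^{-4}$. Hence $p/\nu_j\le b_1b_2^4=B$, and

$$
\mathbb E_p(\nu_j/p)^{5/4}=\mathbb E_{\nu_j}(\nu_j/p)^{1/4}\le b_1^{1/4}b_2\le B .
$$

It remains to bound $\lambda$. Let $\Lambda_j=(\Lambda_{j-1}\otimes1)\tilde A_j$ be the contraction of the first $j$ tensors, and let $\mathsf s_m$ denote the $m$th largest singular value. For $m\le\chi_j$, project $\tilde A_j$ onto the top $m$ right singular vectors of $\Lambda_{j-1}\otimes1$ and keep its first $m$ columns. This gives an $m\times m$ matrix $Q$ with

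$$
\mathsf s_m(\Lambda_j)\ge\mathsf s_{\lceil m/2\rceil}(\Lambda_{j-1})\,\mathsf s_m(Q).
$$

Conditioned on the earlier tensors, $Q$ has independent Gaussian entries of variance $\sigma^2$. If $\mathsf s_m(Q)\le t$, some row lies within $\sqrt m\,t$ of the span of the others. This has probability at most $m^{3/2}t/\sigma$.

Take $t=\sigma\eta/(2n\chi^{5/2})$. With probability at least $1-\eta$, all these singular values exceed $t$, for contractions from both ends. Halving $m=\chi_j$ reaches one within $\lceil\log_2\chi\rceil$ steps, while $\mathsf s_1$ grows by at most $\sqrt{b_1}$ per step. Each left or right contraction therefore has condition number at most $\kappa_0=(\sqrt{b_1}/t)^{\lceil\log_2\chi\rceil}$. The largest Schmidt weight is at least $1/\chi$, so $\lambda\ge1/(\chi\kappa_0^4)$. ∎

### D.4 Main result: Proof of Theorem 2

For a fixed full-rank target, the outcome set is finite, so $\mathbb E\|\xi\|^{5/2}<\infty$. Equation (C1) supplies the second condition in (D2) for some finite $\Gamma$. Proposition 1 then shows that $4N\mathcal I(\hat\psi)$ converges in distribution to $V^2$. Taking $s_1,\dots,s_r$ to be the eigenvalues of $\Sigma|_T$ proves (a).

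For a perturbed MPS, apply Lemma 5 with $\eta/2$ and then Lemma 4. These give (D2) with $\Gamma=(2n\chi/\sigma\eta\lambda)^{O(1)}$, along with the stated bound on $\lambda$. Since $p$ is positive, $\Sigma=P_W$ and $V=\|g\|$. The density of $\|g\|$ is bounded by an absolute constant in every dimension. Proposition 1 therefore bounds the difference between the two distribution functions by $O(\Gamma^CN^{-c})$, which proves (b). ∎
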